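\documentclass[11pt]{article}
\usepackage{geometry,amsmath,amssymb,amsthm}
\newtheorem*{theorem}{Theorem}
\newtheorem*{proposition}{Proposition}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\av}[1]{\langle #1\rangle}

\title{Elementary approach to variance optimization\\ under an $\ell_1$ constraint}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kondor, Papp and Caccioli used the replica method to minimize the sample variance of a large Gaussian portfolio under a budget constraint and an asymmetric $\ell_1$ regularizer. We give a short, self-contained proof of their solution. It covers the equations for the order parameters, the in-sample and out-of-sample estimates, the distribution of the weights, the density of eliminated assets, and the transition at $N/T=2$, where $N$ is the dimension and $T$ the sample size. Whenever the optimal variance is positive, the optimal weights are obtained by thresholding an explicit vector. A change of variables shows that the law of this vector is at most $\sqrt{2\pi eT}$ times the standard Gaussian law. The replica equations then follow from the law of large numbers. No Gaussian comparison theorem, message passing or spectral theory of random matrices is used.
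\end{abstract}

\section{Introduction}

This paper concerns the portfolio of $N$ assets that minimizes the variance estimated from $T$ observations, when long and short positions carry linear penalties. Kondor, Papp and Caccioli \cite{KPC}, extending their work on the no-short-selling constraint \cite{KPC0}, solved this problem in the limit $N,T\to\infty$ with $r=N/T$ fixed. They reduced it to three equations for three order parameters. They found that the regularizer removes at most half of the assets and that the optimization breaks down at $r=2$. Their derivation uses replicas, and they describe it as heuristic.

We know of no earlier proof for this particular problem, but there are rigorous methods for its close relative, the lasso. Bayati and Montanari \cite{BM} analyze a message passing algorithm and prove that it approaches the optimum. The shortest established route is the convex Gaussian min-max theorem \cite{Stojnic,TOH}, which rests on Gordon's inequality \cite{Gordon} and compares the optimal value with that of an auxiliary problem. To use it one restricts to compact sets, exchanges minima with maxima, and finds the limit of the auxiliary problem. Since only values are compared, a stability or perturbation argument is then needed to reach the minimizer \cite{MM,CMW}, also in the recent version \cite{GMH}. The number of exact zeros is a discontinuous function of the minimizer and requires a further argument \cite{MM}.

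We replace these steps by one inequality at finite $N$ and $T$, proved by calculus in the Appendix. It bounds the whole law of a vector $z$ that determines the optimal weights. As it applies to every event, no stability estimate is needed, and the zeros can be counted directly.

Several ingredients have precedents. The vector $z$ is a version of the noise in the debiased lasso \cite{BM,MM}. Malik and Hassibi \cite{MH} obtain such a vector by matching the optimality conditions of the original and the auxiliary problem; they assume that it is Gaussian. Our change of variables is an averaged form of the Kac--Rice formula, which Asgari, Montanari and Saeed \cite{AMS} apply to smooth empirical risks, working on the exponential scale with random matrix theory and a rate function. Zhou \cite{Zhou} changes variables in the optimality conditions of the lasso with a fixed design. Our determinant estimate is one term of a Poisson identity found in \cite{DLM}. The use of a convex problem in $L^2$ to study the order parameters follows \cite{BK}, and the probability of zero variance is Wendel's \cite{Wendel}. What we need of these ideas is proved below. The new element, as far as we know, is the bound on the law of $z$.

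Sec.~2 defines the problem and settles when its solution is unique. Sec.~3 states the theorem and deduces it from the bound. Sec.~4 is a summary, and the Appendix proves the bound.

\section{Preliminaries}

Let $G$ be a $T\times N$ matrix of independent standard Gaussians, and let $X=G\,{\rm diag}(\sigma_1,\dots,\sigma_N)$ be the matrix of returns, with deterministic $\sigma_i>0$. We write $\av{\cdot}$ for the average over the $N$ assets, $|\cdot|$ for the Euclidean norm, $x_\pm=\max(\pm x,0)$ and $r_N=N/T$. The problem is to minimize
\begin{equation}\label{F}
F(w)=\frac1T|Xw|^2+\sum_i g(w_i),\qquad g(x)=\eta_1x_++\eta_2x_-,\qquad\text{subject to }\sum_iw_i=N .
\end{equation}
Here $0\le\eta_1<\infty$, $0\le\eta_2\le\infty$ and $\bar\eta=\eta_1+\eta_2>0$. The value $\eta_2=\infty$ forbids short positions.

On the budget plane the penalty equals $N\eta_1+\bar\eta\sum_i(w_i)_-$. It has compact sublevel sets, so a minimizer $w$ exists. With a Lagrange multiplier $\lambda_N$ it satisfies
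\begin{equation}\label{kkt}
\lambda_N-\frac2T(X^\top Xw)_i\in\partial g(w_i),
\end{equation}
where $\partial g(x)$ is $\{\eta_1\}$, $[-\eta_2,\eta_1]$ or $\{-\eta_2\}$ according as $x$ is positive, zero or negative. Put
\[
f_N=\frac{F(w)}N,\qquad q_N=\av{\sigma^2w^2},\qquad \kappa_N=\frac{|Xw|}{\sqrt{NTq_N}} .
\]
Thus $q_N$ is the out-of-sample variance per asset and $\kappa_N^2q_N$ is the in-sample variance per asset. Multiplying \eqref{kkt} by $w_i$ and averaging gives
\begin{equation}\label{euler}
\lambda_N=f_N+\kappa_N^2q_N .
\end{equation}
Since $f_N\ge\eta_1$, we have $\lambda_N>\eta_1$ whenever $Xw\ne0$.

\paragraph{Vanishing of the variance.}
Suppose that a minimizer has $Xw=0$. Some weight is positive, so \eqref{kkt} gives $\lambda_N=\eta_1\neq-\eta_2$, and no weight is negative. Hence $0$ lies in the convex hull of the columns $x_i$ of $X$. Conversely, if $0$ lies in this hull, then $f_N=\eta_1$ and the set of minimizers is
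\begin{equation}\label{flat}
\Big\{w:\ w_i\ge0,\ \sum_iw_i=N,\ Xw=0\Big\}.
\end{equation}
This happens with probability
\begin{equation}\label{wendel}
p(N,T)=\frac1{2^{N-1}}\sum_{k=T}^{N-1}\binom{N-1}k .
\end{equation}

We recall Wendel's proof. The hyperplanes $x_i^\perp$ are almost surely in general position. They cut $\R^T$ into $C(N,T)$ regions, and adding them one at a time gives $C(N,T)=C(N-1,T)+C(N-1,T-1)$, with $C(1,T)=C(N,1)=2$. So $C(N,T)=2\sum_{k<T}\binom{N-1}k$. Each region realizes one sign pattern of $(x_i\cdot y)_i$, and by symmetry all $2^N$ patterns are equally likely to be realized. The origin lies outside the hull exactly when the all-positive pattern is realized. Therefore $1-p=C(N,T)/2^N$, which is \eqref{wendel}.

Formula \eqref{wendel} is a binomial tail. If $r_N\to r<2$ then $p$ is exponentially small in $N$, and if $r_N\to r>2$ then $1-p$ is.

\paragraph{Uniqueness of the optimum.}
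When $0$ is outside the hull, the minimizer is almost surely unique. This follows from general position, as for the lasso \cite{Tib}. If there is a segment of minimizers, two of them, $w\ne w'$, have the same sign pattern. Strict convexity of the square gives $Xw=Xw'$, so their penalties also agree. Let $L$ be the space of vectors that vanish where $w$ does and sum to zero over each of the sets $\{i:w_i>0\}$ and $\{i:w_i<0\}$. Then $w-w'\in L\cap\ker X$. Small moves from $w$ along $L$ preserve the budget and the penalty, so $XL$ is orthogonal to $Xw\neq0$. Thus $X:L\to\R^T$ is neither injective nor surjective. This has probability zero for each of the finitely many possible $L$.

\section{Results for the regularized optimum}

Let $N\to\infty$ with $r_N\to r\in(0,\infty)$. The $\sigma_i$ may depend on $N$. We assume that their empirical law converges weakly to that of a random variable $\sigma\in(0,\infty)$, and that $\av{\sigma^{-2}}\to\E\sigma^{-2}<\infty$. Let $Z$ be a standard Gaussian independent of $\sigma$, with density $\phi$ and distribution function $\Phi$. The successive integrals of $\Phi$ are
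\[
\Psi(x)=\E(Z+x)_+,\qquad W(x)=\tfrac12\E(Z+x)_+^2=\tfrac12\big(x\Psi(x)+\Phi(x)\big),
\]
and all three functions are zero at $-\infty$. In terms of
\[
w_1=\frac{(\lambda-\eta_1)(1+\Delta)}{2\sigma^2},\qquad
w_2=\frac{(\lambda+\eta_2)(1+\Delta)}{2\sigma^2},\qquad
\sigma_w=\frac{\sqrt{q_0r}}\sigma,
\]
the equations of \cite{KPC} for the order parameters $\lambda,q_0,\Delta$ are
\begin{align}
\frac1{2r}&=\E\big[W(w_1/\sigma_w)+W(-w_2/\sigma_w)\big],\label{sp1}\\
\frac1{\sqrt{q_0r}}&=\E\big[\sigma^{-1}\big(\Psi(w_1/\sigma_w)-\Psi(-w_2/\sigma_w)\big)\big],\label{sp2}\\
\frac\Delta{1+\Delta}&=r\,\E\big[\Phi(w_1/\sigma_w)+\Phi(-w_2/\sigma_w)\big].\label{sp3}
\end{align}
Call a solution admissible if $\lambda>\eta_1$, $q_0>0$ and $\Delta>0$.

\begin{theorem}
{\rm(a)} For $0<r<2$, equations \eqref{sp1}--\eqref{sp3} have exactly one admissible solution. Almost surely, the minimizer of \eqref{F} is unique for all large $N$, and
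\begin{equation}\label{limits}
\lambda_N\to\lambda,\qquad q_N\to q_0,\qquad\kappa_N\to\frac1{1+\Delta},\qquad f_N\to f=\lambda-\frac{q_0}{(1+\Delta)^2}.
\end{equation}
Almost surely, the fraction of weights that are exactly zero tends to
\begin{equation}\label{n0}
n_0=\E\big[\Phi(w_2/\sigma_w)-\Phi(w_1/\sigma_w)\big]<\tfrac12,
\end{equation}
and the empirical law of the weights tends weakly to
\begin{equation}\label{pw}
p(w)=n_0\delta(w)+\E\Big[\frac1{\sigma_w}\phi\Big(\frac{w-w_1}{\sigma_w}\Big)\Big]1_{w>0}
+\E\Big[\frac1{\sigma_w}\phi\Big(\frac{w-w_2}{\sigma_w}\Big)\Big]1_{w<0}.
\end{equation}

{\rm(b)} Let $m=\E\sigma^{-1}$. As $r\uparrow2$, we have $n_0\to\frac12$, $q_0\to\pi/m^2$, $\Delta\to\infty$ and $\lambda,f\to\eta_1$. If $\E\sigma<\infty$, then moreover
\[
\Delta\sim\frac4{2-r},\qquad\lambda-\eta_1\sim\frac{\pi(2-r)^2}{8m^2}.
\]

{\rm(c)} For $r\ge2$ there is no admissible solution. For $r>2$, almost surely for all large $N$, we have $f_N=\eta_1$ and the minimizers form the polytope \eqref{flat}, of dimension $N-T-1$.
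\end{theorem}

The true minimal variance per asset is $1/\av{\sigma^{-2}}$, so in case (a) the relative estimation error tends to $\sqrt{q_0\E\sigma^{-2}}-1$. The formula for $f$ printed in \cite{KPC} has an extra factor $1/2r$ in its second term. This is a misprint: both the exact identity \eqref{euler} and the limit $r\to0$ given in \cite{KPC} require the form \eqref{limits}.

The proof starts from the following bound, which is derived in the Appendix. For $u\in\R^N$ with $Gu\ne0$ define
\begin{equation}\label{z}
z(u)=\sqrt T\,\frac u{|u|}-\frac{G^\top Gu}{|Gu|},
\end{equation}
and let $\gamma$ be the standard Gaussian measure on $\R^N$.

\begin{proposition}
Let $h:\R^N\to[0,\infty]$ be convex, lower semicontinuous and somewhere finite. Let $\mathcal E$ be the event that $\frac12|Gu|^2+h(u)$ has a unique minimizer $u^*$ and that $Gu^*\ne0$. For every Borel set $B$,
\begin{equation}\label{dom}
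\Prob\big(\mathcal E,\ z(u^*)\in B\big)\le\sqrt{2\pi eT}\;\gamma(B).
\end{equation}
\end{proposition}

Problem \eqref{F} has this form in the variables $u_i=\sigma_iw_i$, with $h=\frac T2\sum_ig(u_i/\sigma_i)$ on the budget plane and $h=\infty$ off it. In Secs.~3.1--3.4 we take $r<2$. By Sec.~2 and the Borel--Cantelli lemma, $\mathcal E$ then holds for all large $N$, almost surely.

\subsection{Elimination of assets in a single sample}

Take a sample in $\mathcal E$, and set
\[
\theta_i=1/\sigma_i,\qquad \tau_N=\sqrt{q_Nr_N}=|u^*|/\sqrt T,\qquad v=u^*/\tau_N,\qquad z=z(u^*).
\]
Then $w_i=\tau_N\theta_iv_i$ and $|Gu^*|=T\kappa_N\tau_N$. By \eqref{z}, $G^\top Gu^*=T\kappa_N\tau_N(v-z)$, so \eqref{kkt} reads
\begin{equation}\label{kkt2}
\lambda_N-2\kappa_N\tau_N\sigma_i(v_i-z_i)\in\partial g(w_i).
\end{equation}
Checking the three possible signs of $v_i$ shows that this is equivalent to
\begin{equation}\label{thr}
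v_i=(z_i+\alpha_N\theta_i)_+-(z_i+\beta_N\theta_i)_-,\qquad
\alpha_N=\frac{\lambda_N-\eta_1}{2\kappa_N\tau_N},\quad\beta_N=\frac{\lambda_N+\eta_2}{2\kappa_N\tau_N},
\end{equation}
where $0<\alpha_N<\beta_N\le\infty$. Asset $i$ is eliminated exactly when $-\beta_N\theta_i\le z_i\le-\alpha_N\theta_i$.

We also have four exact identities:
\begin{equation}\label{fin}
\av{v^2}=\frac1{r_N},\qquad\av{\theta v}=\frac1{\tau_N},\qquad
r_N\av{v(v-z)}=\kappa_N,\qquad2\kappa_N\tau_N(\beta_N-\alpha_N)=\bar\eta .
\end{equation}
They come, in order, from $|v|^2=T$, the budget constraint, $v\cdot(v-z)=|Gu^*|/\tau_N$, and the definition of the thresholds. Finally, \eqref{thr} gives $v_i(v_i-z_i)\le\alpha_N\theta_iv_i$ for either sign of $v_i$. With \eqref{fin} this yields
\begin{equation}\label{apriori}
\kappa_N\tau_N\le r_N\alpha_N,\qquad\text{and hence}\qquad\bar\eta\le2r_N\beta_N^2 .
\end{equation}

\subsection{The high dimensional limit}

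Let $\xi(\theta,z)$ be a bounded continuous function, or the function $z^2$. If the $z_i$ were independent standard Gaussians, the fourth moment inequality would bound the probability of
\begin{equation}\label{lln}
\Big|\frac1N\sum_i\big(\xi(\theta_i,z_i)-\E\,\xi(\theta_i,Z)\big)\Big|>\delta
\end{equation}
by $O(N^{-2})$, for each $\delta>0$. By \eqref{dom}, its actual probability on $\mathcal E$ is $O(N^{-3/2})$, which is summable. Apply this to $z^2$ and to a countable family of functions that determines weak convergence. Almost surely, then, the empirical law of the pairs $(\theta_i,z_i)$ converges to the law of $(\theta,Z)$, where $\theta=1/\sigma$, and the second moments converge too.

Fix a sequence of samples with this property. The rest of the argument is deterministic. By Skorokhod's representation, the empirical laws are the laws of pairs $(\Theta_N,Z_N)$ that converge pointwise to $(\theta,Z)$ on an auxiliary probability space. They also converge in $L^2$, because the second moments do.

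The $\alpha_N$ are bounded, since $\alpha_N\theta_i\le|v_i|+|z_i|$. So every subsequence has a further subsequence along which $\alpha_N\to\alpha<\infty$ and $\beta_N\to\beta\in[\alpha,\infty]$. Along it,
\begin{equation}\label{V}
V_N=(Z_N+\alpha_N\Theta_N)_+-(Z_N+\beta_N\Theta_N)_-\ \longrightarrow\ V=(Z+\alpha\theta)_+-(Z+\beta\theta)_-
\end{equation}
pointwise, and in $L^2$ since $|V_N|\le|Z_N|+\alpha_N\Theta_N$. The three averages in \eqref{fin} therefore converge. Their limits are determined by the Gaussian integrals
\begin{equation}\label{moments}
\begin{gathered}
\E V^2=2\E[W(\alpha\theta)+W(-\beta\theta)],\qquad
\E[\theta V]=\E\big[\theta\big(\Psi(\alpha\theta)-\Psi(-\beta\theta)\big)\big],\\
\E[ZV]=\E[\Phi(\alpha\theta)+\Phi(-\beta\theta)].
\end{gathered}
\end{equation}
By \eqref{apriori} we have $\beta>0$, so $\E[\theta V]>0$. Hence $\tau_N\to\tau\in(0,\infty)$ and $\kappa_N\to\kappa\in[0,\infty)$, and the first three of the equations
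\begin{equation}\label{lim}
\E V^2=\frac1r,\qquad\E[\theta V]=\frac1\tau,\qquad r\,\E[V(V-Z)]=\kappa,\qquad2\kappa\tau(\beta-\alpha)=\bar\eta
\end{equation}
hold. It remains to check the fourth, and that $\alpha,\kappa>0$.

If $\beta<\infty$, the fourth identity in \eqref{fin} passes to the limit and forces $\kappa>0$. Then $\alpha>0$ by \eqref{apriori}. If $\beta=\infty$, then
\[
\E(Z+\alpha\theta)_+^2=\frac1r>\frac12=\E Z_+^2,
\]
so $\alpha>0$ and $\kappa=r\alpha\,\E[\theta V]>0$. The fourth identity again passes to the limit, and shows that this case occurs only for $\bar\eta=\infty$.

Now put
\[
\lambda=\eta_1+2\kappa\tau\alpha,\qquad q_0=\tau^2/r,\qquad\Delta=1/\kappa-1 .
\]
Then $\alpha\theta=w_1/\sigma_w$, and the fourth equation in \eqref{lim} says that $\beta\theta=w_2/\sigma_w$. By \eqref{moments}, the other three are \eqref{sp1}--\eqref{sp3}, and $\kappa=1-r\E[ZV]<1$. Thus solutions of \eqref{lim} with $\alpha,\kappa,\tau>0$ are the same as admissible solutions. In particular, an admissible solution exists.

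\subsection{Uniqueness of the order parameters}

For square integrable functions $U$ of $(\theta,Z)$, consider the convex problem
\begin{equation}\label{L2}
\text{minimize}\quad D(U)_+^2+\E\,g(\theta U)\quad\text{subject to}\quad\E[\theta U]=1,
\end{equation}
where $D(U)=\|U\|_{L^2}-\sqrt r\,\E[ZU]$. Given an admissible solution, take $U=\tau V$. By \eqref{lim} it is feasible, $D(U)=\kappa\tau/\sqrt r>0$, and the gradient of $D_+^2$ at $U$ is $2\kappa\tau(V-Z)$. The equivalence of \eqref{kkt2} and \eqref{thr} gives
\[
\lambda\theta-2\kappa\tau(V-Z)\in\theta\,\partial g(\theta U).
\]
This is the first order condition for \eqref{L2}, so $U$ is a minimizer.

Two distinct feasible points are not proportional, so the triangle inequality between them is strict. If $D>0$ at both, the objective at their midpoint is therefore below the mean of their two values. Hence all admissible solutions give the same $U$. Since $U$ determines $\tau=\sqrt r\|U\|_{L^2}$, then $V$, and then $\kappa$ and $\alpha$, the admissible solution is unique.

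All subsequences in Sec.~3.2 thus have the same limit. Together with \eqref{euler}, this proves \eqref{limits}.

\subsection{Distribution of portfolio weights}

The empirical law of the weights is the law of $\tau_N\Theta_NV_N$. By \eqref{V} this variable converges pointwise to
\[
\tau\theta V=(w_1+\sigma_wZ)_+-(w_2+\sigma_wZ)_-,
\]
whose law is \eqref{pw}. The fraction of zero weights is the probability that $-\beta_N\Theta_N\le Z_N\le-\alpha_N\Theta_N$. The indicator of this event converges outside the null set where $Z$ equals $-\alpha\theta$ or $-\beta\theta$. So the fraction tends to $\E[\Phi(\beta\theta)-\Phi(\alpha\theta)]$, which is less than $\frac12$ because $\alpha>0$. This completes the proof of (a).

We add two remarks. First, the elimination probability at volatility $\sigma$ is $\Phi(\beta/\sigma)-\Phi(\alpha/\sigma)$. It increases with $\sigma$ when $\eta_2=\infty$. For finite $\eta_2$ it tends to zero as $\sigma\to\infty$, so the monotonicity asserted in Sec.~3.3 of \cite{KPC} holds only over a range of volatilities.

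Second, the results also hold on average over samples, which is how \cite{KPC} phrases them. For \eqref{n0} and \eqref{pw} this is bounded convergence. The trial portfolio $w_i=\theta_i^2/\av{\theta^2}$ gives $f_N\le\eta_1+\chi_T^2/(T\av{\theta^2})$. So $f_N$ and $\lambda_N\le2f_N$ are bounded in every $L^p$, and their means converge.

For the mean of $q_N$, suppose that the $\sigma_i$ are uniformly bounded. Then $\sum_i|w_i|\le N(1+2f_N/\bar\eta)$ gives $\|q_N\|_{L^4}=O(N)$. For large $N$, we have $|q_N-q_0|\le\delta$ on $\mathcal E$ as soon as finitely many of the deviations in \eqref{lln} are small enough; otherwise a diagonal sequence of samples would contradict the deterministic argument above. The exceptional event thus has probability $O(N^{-3/2})$. By H\"older's inequality it contributes $O(N^{-1/8})$ to the mean, so $\E q_N\to q_0$.

\subsection{The transition at $r=2$}

Let $\epsilon=2-r\downarrow0$. By \eqref{moments} and \eqref{lim}, $\kappa=1-r(1-n_0)$. Hence $0<\kappa<\epsilon/2$, and
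\[
\tfrac12-n_0=\E\big[\Phi(\alpha\theta)-\tfrac12\big]+\E\,\Phi(-\beta\theta)<\frac\epsilon{2r}.
\]
Both terms are nonnegative, so $\alpha\to0$, $\beta\to\infty$ and $n_0\to\frac12$. Equation \eqref{sp2} now gives $1/\tau\to m\Psi(0)=m/\sqrt{2\pi}$, that is, $q_0\to\pi/m^2$. The limits of $\Delta$, $\lambda$ and $f$ follow from $\kappa\to0$.

For the rates, note that $\beta\ge\bar\eta/(2\kappa\tau)\ge c/\epsilon$ for some $c>0$. If $\E\sigma<\infty$, it follows that
\[
2\E\,W(-\beta\theta)\le\E\,\Phi(-\beta\theta)=\Prob(\sigma Z>\beta)=o(\epsilon).
\]
We have $W(x)=\frac14+x/\sqrt{2\pi}+O(x^2)$ and $\Phi(x)=\frac12+x/\sqrt{2\pi}+O(x^2)$, uniformly in $x$. The first expansion and \eqref{sp1} give $\alpha m/\sqrt{2\pi}\sim\epsilon/8$. The second then gives $1-n_0=\frac12+\epsilon/8+o(\epsilon)$. Therefore $\kappa\sim\epsilon/4$ and $\lambda-\eta_1=2\kappa\tau\alpha\sim\pi\epsilon^2/(8m^2)$, which proves (b).

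An admissible solution has $w_1>0$, so \eqref{sp1} implies $1/(2r)>W(0)=\frac14$, that is, $r<2$. For $r>2$, \eqref{wendel} and the Borel--Cantelli lemma put $0$ in the convex hull of the columns for all large $N$. Almost surely any $T$ columns are linearly independent, so $0$ is an interior point of the hull. It is then a convex combination of all the columns with positive coefficients. As $\dim\ker X=N-T$, the polytope \eqref{flat} has dimension $N-T-1$. This proves (c), and identifies the part of the simplex on which the objective is flat.

\section{Summary}

We have proved the solution of \cite{KPC} for unequal volatilities and asymmetric penalties, including the ban on short positions. One argument covers the whole range $0<r<2$, with no separate treatment of $r\ge1$. The saddle point equations are the limits of the identities \eqref{fin}, which hold in each sample with positive optimal variance. The order parameter $1+\Delta$ is the limiting ratio of the out-of-sample to the in-sample volatility. The bound $n_0<\frac12$ and the restriction $r<2$ both come from $\alpha>0$, that is, from $\lambda>\eta_1$.

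Apart from Wendel's count and the law of large numbers, the probabilistic content lies in \eqref{dom}. That bound holds for any nonnegative closed convex penalty, but its proof does require Gaussian returns and a quadratic risk.

\appendix
\section{Derivation of the Gaussian bound by a change of variables}

We prove the Proposition. Write
\[
s=\sqrt T,\qquad n=T-1,\qquad\rho(a)=\frac{e^{-a}a^n}{n!}\quad(a>0).
\]
For fixed $u$, the law of $z(u)$ differs from $\gamma$ by a factor $\rho$. Requiring $u$ to be the minimizer brings in a random Jacobian. The product of the two is bounded in mean by the Jacobian of an injective map, which can be integrated out.

\paragraph{The law at a fixed point.}
Fix $u\ne0$, and let $\hat u=u/|u|$, $P=I-\hat u\hat u^\top$ and $t=|G\hat u|$. The vector $G\hat u$ is independent of $GP$. Apply an orthogonal map of $\R^T$, depending only on $G\hat u$, that takes $G\hat u$ to the positive first axis. The first row of $G$ becomes $b=G^\top Gu/|Gu|$, which is $t\hat u$ plus an independent $\mathcal N(0,P)$ vector. The other rows form an $n\times N$ matrix $\Gamma$ with independent $\mathcal N(0,P)$ rows, independent of $b$. With $z=z(u)$ we thus have
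\begin{equation}\label{split}
b=s\hat u-z,\qquad t=s-z\cdot\hat u,\qquad G^\top Gu=(b\cdot u)\,b,\qquad G^\top G=bb^\top+\Gamma^\top\Gamma .
\end{equation}
The density of $t>0$ is proportional to $t^ne^{-t^2/2}$, and hence to $\rho(st)\phi(s-t)$. So $z$ is independent of $\Gamma$ and has the law
\begin{equation}\label{law}
K\,\rho(st)\,1_{t>0}\;\gamma(dz)
\end{equation}
for a constant $K$ depending only on $T$. Since $\rho$ is a gamma density with mean and variance $T$, Jensen's inequality gives
\[
\frac1K=\int_0^\infty\rho(st)\phi(s-t)\,dt
=\frac1{\sqrt{2\pi T}}\int_0^\infty\rho(a)\,e^{-(a-T)^2/(2T)}\,da\ge\frac1{\sqrt{2\pi eT}} .
\]

\paragraph{The mean determinant.}
For every positive definite $M$ and every $a>0$,
\begin{equation}\label{det}
\rho(a)\,\E\det(M+\Gamma^\top\Gamma)\le\det(M+aP).
\end{equation}
Indeed, after a simultaneous congruence we may take $M=I$ and $P={\rm diag}(p_i)$ with $p_i\ge0$. Expand both determinants in principal minors. A set $S$ of $k$ indices contributes $a^k\prod_{i\in S}p_i$ on the right. On the left it contributes nothing if $k>n$. If $k\le n$, Gram--Schmidt shows that the Gram determinant of $k$ independent standard Gaussian vectors in $\R^n$ has mean $n(n-1)\cdots(n-k+1)$. The contribution is then $\prod_{i\in S}p_i$ times
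\[
\rho(a)\frac{n!}{(n-k)!}=a^k\,\frac{e^{-a}a^{n-k}}{(n-k)!}\le a^k,
\]
because a Poisson probability is at most one.

\paragraph{Smooth penalties.}
Suppose first that $h$ is smooth, with $\nabla^2h\succeq cI$ for some $c>0$. Let $\ell$ be a random vector independent of $G$, with a density $\psi$. Let $u_\ell$ minimize $\frac12|Gu|^2+h(u)-\ell\cdot u$. We claim that for every continuous $\xi\ge0$,
\begin{equation}\label{smooth}
\E\,\xi(z(u_\ell))\le K\int\xi\,d\gamma,
\end{equation}
where $\xi(z(u))$ is read as zero if $Gu=0$.

For fixed $z$, define $b$ and $t$ as functions of $u$ by the first two formulas in \eqref{split}. On the open set $O_z=\{u:s|u|>z\cdot u\}$, which is where $t>0$, put
\[
\Lambda_z(u)=(b\cdot u)\,b+\nabla h(u),\qquad M=bb^\top+\nabla^2h(u).
\]
The map $\Lambda_z$ is injective, being the gradient on $O_z$ of the function
\[
\tfrac12\big(s|u|-z\cdot u\big)_+^2+h(u),
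\]
which is strictly convex on $\R^N$. (This function is a form of the auxiliary objective of \cite{Stojnic,TOH}; only its convexity is used.) The derivative of $b$ is $sP/|u|$, and $b\cdot u=t|u|$ has gradient $b$. So the Jacobian matrix of $\Lambda_z$ is $M+stP$.

For fixed $G$, the map $u\mapsto G^\top Gu+\nabla h(u)$ is a diffeomorphism of $\R^N$ with inverse $\ell\mapsto u_\ell$. Therefore
\begin{align*}
\E\,\xi(z(u_\ell))
&=\int du\;\E\Big[\xi(z(u))\,\psi\big(G^\top Gu+\nabla h(u)\big)\det\big(G^\top G+\nabla^2h(u)\big)\Big]\\
&=K\int\gamma(dz)\,\xi(z)\int_{O_z}du\;\psi(\Lambda_z(u))\,\rho(st)\,\E\det(M+\Gamma^\top\Gamma)\\
&\le K\int\gamma(dz)\,\xi(z)\int_{O_z}du\;\psi(\Lambda_z(u))\det(M+stP)\\
&\le K\int\xi\,d\gamma .
\end{align*}
The first line changes variables from $\ell$ to $u$. The second uses \eqref{split} and \eqref{law}, and the third uses \eqref{det}. The last changes variables from $u$ to $\Lambda_z(u)$ and uses $\int\psi=1$. All integrands are nonnegative, so the order of integration is immaterial. This proves \eqref{smooth}.

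\paragraph{General penalties.}
The constant $K$ depends on neither $h$ nor $\psi$, so we can approximate at fixed $N$ and $T$. The functions $H_k(u)=\inf_y\{h(y)+k|u-y|\}$ are convex and $k$-Lipschitz, and they increase to $h$. Mollify $H_k$ at radius $k^{-2}$ and add $|u|^2/k$ to obtain a smooth, strongly convex $h_k$. Take $\ell_k$ independent of $G$ and uniform in the ball of radius $1/k$. Let $u_k$ minimize $\frac12|Gu|^2+h_k(u)-\ell_k\cdot u$.

On $\mathcal E$ we have $u_k\to u^*$. To see this, fix a sphere centered at $u^*$. By compactness, the minimum of $\frac12|Gu|^2+H_k(u)$ on the sphere increases to that of $\frac12|Gu|^2+h(u)$, which exceeds $\frac12|Gu^*|^2+h(u^*)$. Also $H_k(u^*)\le h(u^*)$, and $h_k(u)-H_k(u)-\ell_k\cdot u$ tends to zero uniformly on bounded sets. For large $k$ the convex objective defining $u_k$ is thus larger everywhere on the sphere than at its center, so $u_k$ lies inside.

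The function $z(u)$ is continuous at $u^*$, since $Gu^*\ne0$. Fatou's lemma and \eqref{smooth} now give
\[
\E\big[1_{\mathcal E}\,\xi(z(u^*))\big]\le K\int\xi\,d\gamma
\]
for all continuous $\xi\ge0$. This is an inequality between finite Borel measures, and $K\le\sqrt{2\pi eT}$, so \eqref{dom} follows. \qed

\end{document}
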